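\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{Spurious Local Minimizers of the Sixth-Order Frame Potential\\ with Free Norms and Arbitrarily Many Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Keywords:} frame potential, tight $p$-frames, weighted spherical designs, spurious local minimizers, gradient flows

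\begin{abstract}
Tight $p$-frames are the zeros of a scale-invariant version of the $p$-frame potential. We ask whether, as in the Benedetto--Fickus theorem, every local minimizer of this potential is tight when the norms are free and the number $N$ of vectors is large. For $p=4$ the answer is yes as soon as $N\geq d^5$. For $p=6$ it is no. In each dimension $d=4(q+1)$, with $q$ a sufficiently large prime, there is a local minimizer that is not tight for every $N\geq d^4$, and its value does not depend on $N$. In these dimensions no amount of redundancy makes the gradient flow succeed from almost every finite frame.
\end{abstract}

\section{Introduction}

Let $p$ be a positive even integer and let $\mu\neq\delta_0$ be a probability measure on $\R^d$ with finite $p$-th moment $M_p(\mu)$. We study the tightness potential
\[
TP_p(\mu)=\frac{1}{M_p(\mu)^2}\iint\ip{x}{y}^p\,d\mu(x)\,d\mu(y)-c_{p,d},\qquad
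c_{p,d}=\frac{1\cdot3\cdots(p-1)}{d(d+2)\cdots(d+p-2)} .
\]
It is nonnegative and vanishes exactly at the tight $p$-frames; see \cite{EO,WO}. Finite tight $p$-frames are also known as weighted spherical $(p/2,p/2)$-designs and as isometric embeddings of $\ell_2^d$ into $\ell_p^N$.

Benedetto and Fickus \cite{BF} proved that for $p=2$ every local minimizer among $N\geq d$ unit vectors is tight. Other proofs and extensions appear in \cite{MNSV,CNS}. For larger $p$, designs are commonly found by local minimization, and one would like to know that this works, at least when $N$ is large. Wickman and Okoudjou \cite{WO} constructed Wasserstein gradient flows for a tightness potential with $p=2$ and no constraint on the norms. They proposed using a normalized $p$-frame potential in the same way for every even $p$. Elzenaar and Waldron \cite{EW}, who search numerically with both equal and free norms, record that it is not known whether local minimizers are global when $p>2$.

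We show that with free norms the answer changes between $p=4$ and $p=6$. For $p=4$ and $N\geq d^5$, every local minimizer of $TP_4$ is tight (Theorem \ref{thm:four}). Our main result, Theorem \ref{thm:six}, says that no such bound exists for $p=6$. If $d=4(q+1)$ with $q$ a sufficiently large prime, then for \emph{every} $N\geq d^4$ the potential $TP_6$ has a local minimizer with a positive value independent of $N$. An open set of initial frames is trapped above that value by the gradient flow. Thus six is the least order at which redundancy can fail to remove spurious local minimizers.

The example has two parts. A fixed family of ``heavy'' vectors sits at saddle points of the residual polynomial and is held in place by algebraic rigidity. The remaining ``light'' vectors sit at local minima of the residual, where they can be subdivided without limit. Most of the work goes into the rigidity, which combines point counts on curves over $\F_q$ with a matrix chaos inequality.

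These results concern free norms and the scale-invariant normalization above; \cite{EW} fixes the scale differently. We do not settle the problem for unit vectors or for $p\geq8$, and the lower bound on $q$ is not made explicit.

\subsection{Finite frames and their gradient flow}

For $X=(x_1,\dots,x_N)\neq0$ in $(\R^d)^N$ we write $TP_p(X)$ for the potential of $\frac1N\sum\delta_{x_i}$. Local minimizers are understood in $(\R^d)^N$. Started from such a measure, the Wasserstein gradient flow moves the atoms by
\begin{equation}\label{flow}
\dot x_i=-N\,\nabla_{x_i}TP_p(X).
\end{equation}
The frame $X$ is a tight $p$-frame when the form $\Psi_X=\sum_i\ip{x_i}{\cdot}^p$ is a multiple of $\tau=\norm{\cdot}^p$. If $\sigma$ is the uniform probability measure on the sphere, then $\tau=c_{p,d}^{-1}\int\ip{u}{\cdot}^p\,d\sigma(u)$. By Carath\'eodory's theorem, tight $p$-frames exist whenever $N\geq\binom{d+p-1}{p}$.

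\subsection{A least squares formulation}

On forms of degree $k$ we use the inner product $\ip{F}{F'}=F(\partial)F'/k!$, for which $\ip{F}{\ip{x}{\cdot}^k}=F(x)$. Put
\[
P=\Psi_X-\tau,\qquad \cE(X)=\norm{P}^2 .
\]
Since $\norm{\tau}^2=1/c_{p,d}$ and $TP_p(X)+c_{p,d}=\norm{\Psi_X}^2/\ip{\Psi_X}{\tau}^2$, we have
\[
\min_{\lambda>0}\cE(\lambda X)=\frac1{c_{p,d}}-\frac{1}{TP_p(X)+c_{p,d}} ,
\]
and the optimal $\lambda$ is continuous in $X$. Hence the local minimizers of $TP_p$ are the nonzero multiples of the local minimizers of $\cE$. For any other frame $X'$,
\begin{equation}\label{expand}
\cE(X')-\cE(X)=2\sum_i\big(P(x_i')-P(x_i)\big)+\norm{\Psi_{X'}-\Psi_X}^2 .
\end{equation}
So $X$ is critical if and only if $\nabla P(x_i)=0$ for all $i$. In that case $P(x_i)=0$ by Euler's identity, and therefore
\begin{equation}\label{mean}
\norm{P}^2=-\ip{P}{\tau}=-c_{p,d}^{-1}\int P\,d\sigma .
\end{equation}
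One half of the Hessian of $\cE$ in a direction $V=(v_i)$ is
\begin{equation}\label{hess}
\cQ(V)=\norm{JV}^2+\sum_iD^2P(x_i)[v_i,v_i].
\end{equation}
Here $J$ is the derivative of $X\mapsto\Psi_X$, so that $\ip{JV}{F}=\sum_i\ip{\nabla F(x_i)}{v_i}$.

\subsection{Two tools}

The first tool is the Hasse--Weil bound \cite{Sti}, applied to the curve of ordered roots of a pencil.

\begin{lemma}\label{weil}
Let $q>5$ be prime. Consider a pencil of binary forms of degree $k\leq4$ over $\F_q$, without base points and with geometric monodromy group $S_k$. Then there are $q+O(\sqrt q)$ ordered $k$-tuples of distinct points of $\mathbb P^1(\F_q)$ that are the roots of a member of the pencil. The same count holds for two such pencils of quadratic forms with a common parameter, if their joint geometric monodromy group is $S_2\times S_2$.
\end{lemma}

The second is the iterated noncommutative Khintchine inequality.

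\begin{lemma}\emph{\cite[Theorems 2.1 and 2.4]{BLNV}}\label{chaos}
Let $\epsilon_1,\dots,\epsilon_m$ be independent uniform signs. Let $Y=\sum\epsilon_{i_1}\cdots\epsilon_{i_k}A_{i_1\dots i_k}$, where the sum is over distinct indices and the $A_{i_1\dots i_k}$ are real matrices with at most $D$ rows and columns. For $I\subset\{1,\dots,k\}$, let $A_I$ be the flattening of the array of entries whose rows are indexed by $(i_l)_{l\in I}$ and the matrix row, and whose columns are indexed by $(i_l)_{l\notin I}$ and the matrix column. Then
\[
\E\norm{Y}\leq C_k\log^{k/2}(D+m)\max_I\norm{A_I}.
\]
\end{lemma}

Throughout, $c$, $C$ and the constants implied by $O(\cdot)$ are positive and absolute.

\subsection{Outline of the paper}

Section \ref{s:four} treats $p=4$. Section \ref{s:singer} counts sums in a Singer set, and Section \ref{s:constr} uses that set to build a critical point for $p=6$. Section \ref{s:rigid} proves its rigidity. The main theorem is in Section \ref{s:six}, and Section \ref{s:related} discusses unit norms and related work.

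\section{Local Minimizers of the Tightness Potentials}

\subsection{The fourth potential}\label{s:four}

For $p=2$ and $N>d$ the matter is simple. Choose $b\neq0$ with $\sum b_ix_i=0$ and take $v_i=b_iu$ in \eqref{hess}. At a local minimizer this gives $P(u)\geq0$ for all $u$, so $P=0$ by \eqref{mean}. This use of a linear dependence goes back to \cite{BF}. For $p=4$ it can be combined with an identity special to quartics.

\begin{theorem}\label{thm:four}
If $d\geq2$ and $N\geq d^5$, every local minimizer of $TP_4$ in $(\R^d)^N$ is a tight $4$-frame.
\end{theorem}

\begin{proof}
Let $X$ be a local minimizer of $\cE$ and suppose $P\neq0$, so that $\int P\,d\sigma<0$. No $x_i$ is zero, since \eqref{expand} would then force $P\geq0$. For $u\in\R^d$, criticality gives $\ip{\partial_u\Psi_X}{\partial_uP}=4\sum\ip{x_i}{u}\partial_uP(x_i)=0$. Hence
\begin{equation}\label{super}
\norm{\partial_uP}^2=-\ip{\partial_u\tau}{\partial_uP}=-\tfrac23\,\partial_u^2\Delta P=-\tfrac43\,\Delta P(u).
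\end{equation}
Let $L=\{u:\partial_uP=0\}$ and $\mathcal D=\{b\in\R^N:\sum b_i\ip{x_i}{\cdot}^3=0\}$. For $b\in\mathcal D$, the direction $v_i=b_iu$ has $JV=0$. Summing $\cQ(V)\geq0$ over an orthonormal basis of vectors $u$ gives $\sum b_i^2\Delta P(x_i)\geq0$. By \eqref{super}, $x_i\in L$ whenever $b_i\neq0$.

The next step follows an argument of Knill, Laflamme and Viola \cite{KLV}. Put $m=d(d+1)/2$ and $\Sigma(b,b')=\sum b_ib_i'x_ix_i^\top$. We have $\dim\mathcal D\geq N-\binom{d+2}3>(d-1)m^2$. We can therefore choose successively $(d-1)m+1$ vectors $b^j\in\mathcal D$ with $\Sigma(b^j,b^k)=0$ for $j\neq k$ and $\operatorname{tr}\Sigma(b^j,b^j)=1$. The matrices $\Sigma(b^j,b^j)$ lie in an affine space of dimension $m-1$. By Tverberg's theorem \cite{Tv} they split into $d$ groups whose convex hulls share a point $\Sigma_0$. Combining the $b^j$ in each group, with the square roots of the convex weights as coefficients, we obtain $a^1,\dots,a^d\in\mathcal D$ with $\Sigma(a^k,a^l)=\delta_{kl}\Sigma_0$. The range of $\Sigma_0$ lies in $L$.

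For $R\in O(d)$ put $u_i=R(a_i^1,\dots,a_i^d)^\top$ and $x_i'=x_i+\epsilon u_i-\frac32\epsilon^2\Sigma_0x_i$. The term of order $\epsilon$ in $\Psi_{X'}(y)-\Psi_X(y)$ vanishes. The coefficient of $\epsilon^2$ is
\[
6\sum_i\ip{x_i}{y}^2\ip{u_i}{y}^2-\tfrac32\ip{\nabla\Psi_X(y)}{\Sigma_0y}
=6\ip{y}{\Sigma_0y}\norm{y}^2-\tfrac32\ip{\nabla\tau(y)}{\Sigma_0y}=0 .
\]
Since $P$ is invariant under translations in $L$, we have $P(x_i')=\epsilon^4P(u_i)$. Thus \eqref{expand} equals $2\epsilon^4\sum P(u_i)+O(\epsilon^6)$. The average of $\sum P(u_i)$ over $R$ is $\sum\norm{u_i}^4\int P\,d\sigma<0$, so some $R$ contradicts local minimality.
\end{proof}

\subsection{Sums in a Singer set}\label{s:singer}

Let $q>5$ be prime and let $\theta\in\F_{q^4}$ have minimal polynomial $f$ of degree four. We regard polynomials of degree at most $k$ as binary forms of degree $k$, and call $A(\theta)$ the \emph{value} of $A$. A form of degree $k\leq3$ over $\F_q$ is determined by its value. Set
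\[
H=\F_{q^4}^*/\F_q^*,\qquad G=\mathbb Z_8\times H,
\]
and write $G$ additively. The first component of $s\in G$ is its \emph{charge}, and $s$ is odd or even according to its charge. Each of the $q+1$ points of $\mathbb P^1(\F_q)$ is the root of a linear form $\ell$. It gives two \emph{letters} $\pm g_\ell$, where $g_\ell=(1,[\ell(\theta)])$. Let $N_w(s)$ be the number of ordered $w$-tuples of letters that belong to distinct points and have sum $s$.

The following property is classical \cite{Singer,BC}.

\begin{lemma}\label{sidon}
If at most six letters sum to zero, they cancel in pairs. Consequently $N_w(s)=O(q^{\max(w-3,0)})$ for $w\leq5$, and a sum of three or five letters belonging to distinct points is not a letter.
\end{lemma}

\begin{proof}
The charge forces equally many positive and negative letters, hence at most three of each. The two products of linear forms have proportional values, so they have the same factors. In particular a sum of at most three letters belonging to distinct points determines those letters.
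\end{proof}

Define functions of the charge by
\[
n_4(0)=6,\quad n_4(\pm2)=4,\quad n_4(4)=2,\qquad n_5(\pm1)=10,\quad n_5(\pm3)=6 .
\]

\begin{proposition}\label{count}
Suppose $s\in G$ is odd and is not a letter. Then
\begin{enumerate}
\item[(a)] $N_4(s-g)=n_4(s-g)\,q+O(\sqrt q)$ for all but $O(1)$ letters $g$;
\item[(b)] $N_5(s)=n_5(s)\,q^2+O(q^{3/2})$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma \ref{sidon}, $N_5(s)=\sum_g(N_4(s-g)+O(1))$ and $N_4=O(q)$. So (b) follows from (a).

The number $n_4(s-g)$ counts the sign patterns compatible with the charge of $s-g$. We show that each pattern contributes $q+O(\sqrt q)$. Say it has $i$ positive and $j$ negative letters. Negating everything if necessary, assume that $i\geq j$, and that $g$ is positive if $i=j$. Write $g=\pm g_\ell$, let $\chi\in\F_{q^4}^*$ represent the second component of $s$, and put $\chi'=\chi\,\ell(\theta)^{\mp1}$. The tuples to be counted are the ordered roots of pairs $(A,D)$ of forms of degrees $i$ and $j$ with
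\[
A(\theta)=\chi'D(\theta).
\]
Over $\overline\F_q$ this equation is read at all four roots of $f$. If $s$ has charge $1$, then $\chi$ is not the value of a linear form, because $s$ is not a letter.

We use the following fact.
\begin{enumerate}
\item[($*$)] Let $k\leq2$. If $\xi$ and $\theta\xi$ are values of forms of degree $k$, then $\xi$ is the value of a form of degree $k-1$.
\end{enumerate}
Indeed, the two polynomials satisfy $A_1(x)=xA_0(x)$, as both sides have degree at most three and the same value.

We first discard those $\ell$ for which $\chi'$ is a quotient of values of linear forms, when $(i,j)=(2,2)$, or the value of a quadratic form, when $(i,j)=(3,1)$. If $(i,j)=(3,1)$ and $g$ is positive, such an $\ell$ divides the cubic form with value $\chi$. In the other cases $s$ has charge $1$ and $\chi=A_0(\theta)/\ell_0(\theta)$, where $A_0$ is quadratic and $\ell$ divides $A_0\ell_0$. This fraction is reduced, hence unique. So only $O(1)$ points are discarded. For the others, $A$ and $D$ never share a root.

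\emph{The case $(2,2)$.} By ($*$), the pairs $(A,D)$ form a pencil, and neither $A$ nor $D$ has a base point. Lemma \ref{weil} applies unless the two double covers have the same branch points. In that event some member over $\overline\F_q$ has $A=\alpha^2$ and $D=\beta^2$. For any linear form $\beta$, let $C_\beta$ be the cubic form with value $\chi\beta(\theta)^2$. For the member just found, $C_\beta=\ell\alpha^2$ has zero discriminant. This discriminant has degree $8$ in $\beta$, so only $O(1)$ points $\ell$ arise unless it vanishes identically.

If it does, Gauss's lemma gives $C_\beta=\alpha_\beta^2\lambda_\beta$, where the linear forms $\alpha_\beta$ and $\lambda_\beta$ have degrees $k$ and $2-2k$ in $\beta$. The $C_\beta$ span a space of dimension three, so $k\neq0$. Hence $\lambda_\beta$ is a fixed form $\lambda$, which we may take over $\F_q$, and multiplication by $\chi/\lambda(\theta)$ preserves the values of quadratic forms. Applying ($*$) twice shows that $\chi/\lambda(\theta)\in\F_q$. This is a contradiction.

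\emph{The cases $(3,1)$ and $(4,0)$.} The forms $A$ make up a pencil without base points. For $(4,0)$ this holds because the pencil contains the irreducible form $f$. For $(3,1)$, let $A_0,A_1$ have values $\chi',\theta\chi'$. Then $xA_0-A_1$ is a multiple of $f$, and it is nonzero for the points $\ell$ that remain. So $A_0$ and $A_1$ are coprime as binary forms.

Suppose the monodromy group is not $S_i$. If $i=3$, it is cyclic, and by Riemann--Hurwitz two members have distinct triple roots. If $i=4$, it is imprimitive or equal to $A_4$. For $A_4$ there are three branch fibers, each of shape $(3,1)$ or $(2,2)$. Two fibers of shape $(2,2)$ would make the cover imprimitive, so again two members have distinct triple roots.

In the imprimitive case, L\"uroth's theorem gives a factorization $f=f_1f_2$ into quadratic forms over $\overline\F_q$ such that each member is a quadratic form in $f_1$ and $f_2$. The ratio of the conjugates of $\chi'$ at the two roots $\theta_1,\theta_2$ of $f_1$ is then $f_2(\theta_1)^2/f_2(\theta_2)^2$. Since $\ell\mapsto\ell(\theta_1)/\ell(\theta_2)$ is injective, this happens for $O(1)$ points $\ell$.

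It remains to treat two members with distinct triple roots. Put $F=\ell A$ if $g$ is positive and $F=A$ if $g$ is negative. Then $F$ lies in a three-dimensional space $\mathcal N$ of forms of degree at most five that does not depend on $\ell$. In the first case $\mathcal N$ consists of the forms of degree $i+1$ whose value is $\chi$ times that of a form of degree $j$. In the second case the two degrees are $i$ and $j+1$. In both cases a form $F$ with a triple root determines $\ell$ up to $O(1)$ choices.

A triple root of a member of $\mathcal N$ is a root of the Wronskian of $\mathcal N$, which is nonzero because $q>5$. At most one point is a triple root of two independent members. Otherwise two planes in $\mathcal N$ would meet in a nonzero form with two triple roots. So, up to scalars, all but $O(1)$ members of $\mathcal N$ with a triple root have the same triple root. One of our two members is among the exceptions, which leaves $O(1)$ points $\ell$. For all other $\ell$, Lemma \ref{weil} applies.
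\end{proof}

\subsection{Construction of a critical frame}\label{s:constr}

From now on $p=6$, $n=q+1$, $\nu=2n$ and $d=4n$. We identify $\R^d$ with $\C^\nu$ and write $y_a=|u_a|^2$ for $u\in\C^\nu$. The $\nu$ complex axes are called \emph{planes}.

Paley's constructions \cite{Paley} give a Hadamard matrix of order $\nu$. Normalize one row to be constant. The other $\nu-1$ rows and their negatives are sign vectors $\xi_B=2\one_B-\one$, where $B$ runs over a family $\cB$ of $2(\nu-1)$ \emph{blocks} of size $n$. Write $\E_B$ for the average over $\cB$. For distinct indices,
\[
\E_B\,\xi_{B,a}=0,\qquad \E_B\,\xi_{B,a}\xi_{B,b}=-\frac1{\nu-1},\qquad \E_B\,\xi_{B,a}\xi_{B,b}\xi_{B,c}=0 .
\]
So the proportions of blocks containing one, two and three given indices are
\[
\lambda_1=\frac12,\qquad\lambda_2=\frac{n-1}{2(2n-1)},\qquad\lambda_3=\frac{n-2}{4(2n-1)} .
\]

For each $B$ fix a bijection with $\mathbb P^1(\F_q)$, which assigns a positive letter $g_{B,a}$ to each $a\in B$. Fix also signs $\epsilon_{B,a}$ for $1\leq a\leq\nu$, to be chosen in Proposition \ref{nonlinear}. For a character $\gamma$ of $G$ define $z_B(\gamma)\in\C^\nu$ by
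\[
z_B(\gamma)_a=\epsilon_{B,a}\,\gamma(g_{B,a})\quad(a\in B),\qquad z_B(\gamma)_a=0\quad(a\notin B).
\]
Let $\zeta$ be the character $(m,h)\mapsto e^{i\pi m/4}$, so that $z_B(\gamma\zeta)=e^{i\pi/4}z_B(\gamma)$. The \emph{heavy vectors} are the $\rho z_B(\gamma)$, with one $\gamma$ taken from each pair $\{\gamma,\gamma\zeta^4\}$. There are $K=4|H||\cB|\leq16n^4$ of them. We choose $\rho>0$ so that
\[
W:=K\rho^6=\frac{16}{15\lambda_2}\cdot\frac{n^2-1}{n^2-n+1}\in[4,8].
\]

Given $N\geq d^4$, distribute the other $N-K$ vectors among the planes, at least four in each. These are the \emph{light vectors}. In plane $a$ we place them on equally spaced lines with a common length, chosen so that they contribute
\[
\eta\,y_a^3,\qquad\eta=\frac{(n-2)^2}{3(n^2-n+1)}>0,
\]
to $\Psi_X$. This is possible because the sum of $\cos^6$ over four or more equally spaced lines is constant. Call the resulting frame $X$.

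\begin{proposition}\label{critical}
Let $\kappa=3/(n^2-n+1)$. For every $N\geq d^4$ and every choice of signs,
\[
P=\kappa\Big((n-2)\sum_{a\neq b}y_a^2y_b-6\sum_{a<b<c}y_ay_by_c\Big),
\]
and $X$ is a critical point of $\cE$. If $|z_a|=\one_B(a)$ for all $a$, then
\begin{equation}\label{heavyhess}
D^2P(z)[v,v]=2\kappa(n-2)\sum_{\substack{a<b\\ a,b\in B}}(\delta_a-\delta_b)^2-2\kappa n(2n-1)\norm{v^{\rm out}}^2 ,
\end{equation}
where $\delta_a=2\operatorname{Re}(\bar z_av_a)$ and $v^{\rm out}$ is the part of $v$ outside $B$. If $x$ lies in a plane and $v^\perp$ is the part of $v$ orthogonal to that plane, then
\begin{equation}\label{lighthess}
D^2P(x)[v,v]=2\kappa(n-2)\norm{x}^4\norm{v^\perp}^2 .
\end{equation}
\end{proposition}

\begin{proof}
By Lemma \ref{sidon}, averaging a form of degree six over $z_B(\gamma)$ is the same as averaging over independent uniform phases on $B$. So the heavy vectors contribute
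\[
W\Big(\tfrac5{16}\lambda_1\sum y_a^3+\tfrac{45}{16}\lambda_2\sum_{a\neq b}y_a^2y_b+\tfrac{45}4\lambda_3\sum_{a<b<c}y_ay_by_c\Big)
\]
to $\Psi_X$. The three coefficients are $1-\eta$, $3+\kappa(n-2)$ and $6-6\kappa$, while those of $\tau$ are $1,3,6$. This gives the formula for $P$.

Now differentiate in the variables $y_a$. At $y=\one_B$ we find $\partial_aP=0$ for $a\in B$ and $\partial_aP=-\kappa n(2n-1)$ for $a\notin B$. For distinct $a,b\in B$ we find $\partial_a^2P=2\kappa(n-2)(n-1)$ and $\partial_a\partial_bP=-2\kappa(n-2)$. At a point of plane $a$ we have $\partial_aP=\partial_a^2P=0$, and $\partial_bP=\kappa(n-2)y_a^2$ for $b\neq a$. The remaining claims follow from the chain rule.
\end{proof}

The following motions lead from $X$ to other critical points with the same value of $\cE$.
\begin{enumerate}
\item[(F1)] Rotate the whole frame.
\item[(F2)] For one block $B$ and one $a\in B$, multiply the $a$-th coordinate of all $z_B(\gamma)$ by a common phase.
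\item[(F3)] Multiply the four heavy vectors coming from one orbit of $\zeta$ by a common phase.
\item[(F4)] Move the light vectors of one plane within that plane, keeping their contribution to $\Psi_X$ fixed.
\end{enumerate}
Motions (F2)--(F4), applied together, leave $P$ unchanged and keep each vector in the critical set of $P$. The configurations in (F4) form a smooth manifold. Indeed, a nonzero binary sextic cannot have four double roots, so the restriction of $J$ to the plane maps onto the binary sextics. Composing these motions gives a smooth family of critical points through $X$. Let $\cK$ be its tangent space at $X$. Then $\cQ(V+V')=\cQ(V)$ for all $V'\in\cK$.

\subsection{Rigidity of the heavy vectors}\label{s:rigid}

By \eqref{heavyhess} and \eqref{lighthess}, the only negative term in $\cQ$ comes from moving heavy vectors out of their blocks. We show that, modulo $\cK$, such motions make $\norm{JV}$ large.

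Write the displacement of $\rho z_B(\gamma)$ in $V$ as $\rho v_B(\gamma)$, and extend it to all characters by $v_B(\gamma\zeta^4)=-v_B(\gamma)$. Let $\E=\E_B\E_\gamma$. We use \emph{signed indices} $\alpha=(a,\pm)$, with
\[
u_{(a,+)}=u_a,\qquad u_{(a,-)}=\bar u_a,\qquad g_{B,(a,\pm)}=\pm g_{B,a}.
\]
We say that $\alpha$ lies over $a$, and write $\alpha\in B$ if $a\in B$. The Fourier coefficients
\[
w_{B,\alpha}(s)=\epsilon_{B,a}\,\E_\gamma\big[v_B(\gamma)_\alpha\,\gamma(s)\big]
\]
vanish unless $s$ is odd. Split $v=v^{\rm lin}+v^{\rm nl}$ according to whether the frequency $s$ is a letter or not. Thus $v_B^{\rm lin}$ is a real-linear function of $z_B$.

For $\ba=(\alpha_1,\dots,\alpha_6)$ put
\[
L(\ba)=\sum_{j=1}^6\E\Big[v_{\alpha_j}\prod_{i\neq j}z_{\alpha_i}\Big].
\]
If $\ba$ involves at least three planes, the monomial $u_{\alpha_1}\cdots u_{\alpha_6}$ has zero gradient at all light vectors, so its pairing with $JV$ is $W L(\ba)$. Distinct monomials are orthogonal and have bounded norm. Bessel's inequality gives
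\begin{equation}\label{bessel}
\sum_{\ba\text{ involving at least three planes}}|L(\ba)|^2\leq C\norm{JV}^2 .
\end{equation}

Next we fix a representative of $V$ modulo $\cK$. For even $t\neq0$, let $\Lambda_{B,t}$ be the set of $\alpha\in B$ for which $t-g_{B,\alpha}$ is not a letter. By Lemma \ref{sidon} it omits at most two of the $2n$ signed indices in $B$. For $\alpha,\beta$ lying over $a\neq b$, put
\[
S_B^{\alpha\beta}=\E_\gamma[v_\alpha z_\beta+z_\alpha v_\beta].
\]
We call $V$ \emph{normalized} if it satisfies two conditions.
\begin{enumerate}
\item[(N1)] For each $B$ and each $t\neq0$ of charge $0$, the numbers $w_{B,\alpha}(t-g_{B,\alpha})$ have the same mean over the positive and over the negative $\alpha\in\Lambda_{B,t}$.
\item[(N2)] $\E_B\,S_B^{\alpha\beta}(\one_B(b)-\one_B(a))=0$ for all $\alpha,\beta$ lying over $a\neq b$.
\end{enumerate}

Every $V$ can be normalized by adding an element of $\cK$. Motion (F3) adds $i\varphi(\gamma)z_B(\gamma)$ to $v_B$, where $\varphi$ is any real function whose frequencies have charge $0$. This adds $\pm i\,\E_\gamma[\varphi(\gamma)\gamma(t)]$ to the numbers in (N1), with the sign of $\alpha$. So (N1) can be achieved, and the required $\varphi$ is real because $v_{(a,-)}=\overline{v_{(a,+)}}$. An infinitesimal rotation changes only the frequencies that are letters. It adds $A^{\alpha\beta}(\one_B(b)-\one_B(a))$ to $S_B^{\alpha\beta}$, where $A^{\alpha\beta}$ is any antisymmetric array that is conjugated when both signs are reversed. The left side of (N2) is such an array, so (N2) can be achieved as well.

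\begin{proposition}\label{nonlinear}
For large $q$ the signs $\epsilon_{B,a}$ can be chosen, independently of $N$, so that every normalized $V$ satisfies $\E\norm{v^{\rm nl}}^2\leq Cn^{-1}\norm{JV}^2$.
\end{proposition}

\begin{proof}
In this proof $\ba$ ranges over tuples involving six different planes. Write $L=\E_BL_B$ and $\epsilon_B(\ba)=\prod_{i=1}^6\epsilon_{B,a_i}$. Then
\[
L_B(\ba)=\epsilon_B(\ba)\sum_j w_{B,\alpha_j}\Big(\sum_{i\neq j}g_{B,\alpha_i}\Big),
\]
where $j$ runs over the positions such that $\alpha_i\in B$ for all $i\neq j$. By Lemma \ref{sidon}, only coefficients of $v^{\rm nl}$ occur.

\emph{Step 1: a single block.} We claim that
\begin{equation}\label{diag}
\sum_{\ba}|L_B(\ba)|^2\geq cn^2\,\E_\gamma\norm{v_B^{\rm nl}}^2 .
\end{equation}
The tuples with exactly one index outside $B$ contribute $6\sum_{\alpha\notin B}\sum_sN_5(s)|w_{B,\alpha}(s)|^2$. By Proposition \ref{count}(b), this controls the coordinates outside $B$.

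Group the tuples inside $B$ by the sum $t$ of their letters. Fix $t\neq0$, of charge $m$, and put $X_\alpha=w_{B,\alpha}(t-g_{B,\alpha})$ for $\alpha\in\Lambda_{B,t}$. As $t$ varies, every remaining coefficient of $v_B^{\rm nl}$ occurs once in this way. The contribution of $t$ is
\[
\Phi_t=\sum_{\ba}\Big|\sum_jX_{\alpha_j}\Big|^2
=6\sum_\alpha N_5'(t-g_{B,\alpha})|X_\alpha|^2+30\sum_{\alpha,\beta}N_4'(t-g_{B,\alpha}-g_{B,\beta})X_\alpha\overline{X_\beta}.
\]
Here $\alpha,\beta$ lie over different planes, and a prime means that the tuples must avoid the planes already used. By Lemma \ref{sidon}, $N_5'=N_5+O(q)$ and $N_4'=N_4+O(1)$.

Replace $N_5'$ by $n_5q^2$ and $N_4'$ by $n_4q$, and allow all pairs $\alpha,\beta$. By Proposition \ref{count}, each row of the error matrix has absolute sum $O(q^{3/2})$. The matrix is symmetric, so its norm is also $O(q^{3/2})$. Let $\mu=(\mu_+,\mu_-)$ be the means of $X_\alpha$ over the two signs, and let $X^0$ be what remains after subtracting them. Then
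\[
\frac{\Phi_t}{6q^2}\geq6\norm{X^0}^2+q\,\mu^*M_m\mu-O(q^{-1/2})\sum_\alpha|X_\alpha|^2,
\]
where
\[
M_m=\begin{pmatrix}n_5(m-1)+5n_4(m-2)&5n_4(m)\\5n_4(m)&n_5(m+1)+5n_4(m+2)\end{pmatrix}.
\]
Explicitly,
\[
M_0=\begin{pmatrix}30&30\\30&30\end{pmatrix},\quad
M_2=\begin{pmatrix}40&20\\20&16\end{pmatrix},\quad
M_{-2}=\begin{pmatrix}16&20\\20&40\end{pmatrix},\quad
M_4=\begin{pmatrix}26&10\\10&26\end{pmatrix}.
\]
The last three are positive definite. For $m=0$, condition (N1) gives $\mu_+=\mu_-$. Hence $\Phi_t\geq cq^2\sum|X_\alpha|^2$ in all cases, and \eqref{diag} follows from Parseval's identity.

\emph{Step 2: different blocks.} The sum $\sum_{B\neq B'}\sum_{\ba}L_B(\ba)\overline{L_{B'}(\ba)}$ is a Hermitian form in the numbers $w_{B,\alpha}(s)$. Let $Y$ be its matrix, and choose the signs independently at random. Split $Y$ into $O(1)$ pieces by fixing the positions $j,j'$ used in $L_B,L_{B'}$ and the sign pattern of $\ba$. Each piece is a chaos of order $12$ in the distinct variables $\epsilon_{B,a_i}$ and $\epsilon_{B',a_i}$. Its terms are indexed by triples $(B,B',\ba)$, and each coefficient is a matrix unit. Thus each flattening in Lemma \ref{chaos} has entries $0$ and $1$. Its squared norm is at most the largest number of ones in a row times the largest number in a column.

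A row determines $B$, $\alpha_j$ and $\sum_{i\neq j}g_{B,\alpha_i}$. Together with its chaos indices, it determines some number $r\geq1$ of the entries of $\ba$. By Lemma \ref{sidon}, the other entries can be chosen in $O(n^{\max(3-r,0)})$ ways. There is a further factor $|\cB|=O(n)$ if the row contains no index of the form $(B',a_i)$. The same holds for columns, with a number $r'\geq1$ and with $B,B'$ exchanged. We have $r+r'\geq6$.

If neither further factor occurs, the product of the two counts is $O(n^2)$. If the factor occurs for rows, then $r'=6$, and if it occurs for columns, then $r=6$. The product is therefore $O(n^3)$ when one factor occurs and $O(n^2)$ when both do. Lemma \ref{chaos} now gives signs for which $\norm{Y}\leq Cn^{3/2}\log^6n$.

For these signs and large $n$, \eqref{diag} yields
\[
\sum_{\ba}|L(\ba)|^2\geq\frac{cn^2}{|\cB|^2}\sum_B\E_\gamma\norm{v_B^{\rm nl}}^2\geq cn\,\E\norm{v^{\rm nl}}^2 .
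\]
Combine this with \eqref{bessel}.
\end{proof}

The linear part of $v$ is controlled by the Hadamard matrix. In the next lemma, matrix norms are Hilbert--Schmidt norms.

\begin{lemma}\label{hadamard}
For $S:\cB\to\C$ let $T=4\,\E_B\,S_B\one_B\one_B^\top$. Then $\norm{T}^2\geq\nu\,\E_B|S_B|^2$. Suppose in addition that $\nu$ is large, that $a\neq b$, that $S$ vanishes on the blocks containing neither $a$ nor $b$, and that $\E_BS_B\one_B(a)=\E_BS_B\one_B(b)$. Then
\[
\sum_{\substack{c\neq e\\ c,e\notin\{a,b\}}}|T_{ce}|^2\geq\frac\nu4\,\E_B|S_B|^2 .
\]
\end{lemma}

\begin{proof}
Let $S^{\rm e}$ and $S^{\rm o}$ be the even and odd parts of $S$ under complementation of blocks. Put $m=\E_BS_B$ and $r=\E_BS_B\xi_B$. The decomposition
\[
T=m\one\one^\top+r\one^\top+\one r^\top+\E_BS_B\xi_B\xi_B^\top
\]
is orthogonal. Orthogonality of the Hadamard rows gives
\[
\norm{r}^2=\frac{\nu}{\nu-1}\E_B|S^{\rm o}_B|^2,\qquad
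\norm{T}^2\geq\nu^2|m|^2+\nu\big(2\norm{r}^2+\E_B|S_B^{\rm e}|^2\big).
\]
This proves the first claim.

The diagonal entries $T_{cc}=2(m+r_c)$ contribute at most $4\norm{T}^2/\nu$. Row $a$ of $T$ is the orthogonal sum of $(m+r_a)\one$ and $2\E_BS_B\one_B(a)\xi_B$, and $r_a=r_b$ by hypothesis. So the rows and columns indexed by $a$ and $b$ contribute at most
\[
\nu\,|2m+r_a+r_b|^2+32\,\E_B|S_B|^2 .
\]
The support condition gives $r_a+r_b=\E_BS_B^{\rm e}(1+\xi_{B,a}\xi_{B,b})$, so $|r_a+r_b|^2\leq2\E_B|S_B^{\rm e}|^2$. Also $|r_a+r_b|^2\leq2\norm{r}^2$. Averaging these two bounds with weights $\frac13$ and $\frac23$ gives $\nu|r_a+r_b|^2\leq\frac23\norm{T}^2$. Since $|m|\leq\norm{T}/\nu$, the omitted entries contribute at most $(\frac23+o(1))\norm{T}^2$ in all.
\end{proof}

\begin{proposition}\label{linear}
For large $q$, with the signs of Proposition \ref{nonlinear}, every normalized $V$ satisfies $\E\norm{v^{\rm out}}^2\leq Cn^{-1}\norm{JV}^2$.
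\end{proposition}

\begin{proof}
Let $a,b,c,e$ be distinct, and let $\alpha,\beta$ lie over $a,b$. For the tuple $\ba$ of the monomial $u_\alpha u_\beta|u_c|^2|u_e|^2$ we have
\[
L(\ba)=\E_B\,S_B^{\alpha\beta}\one_B(c)\one_B(e)+\E_B\big[h_{B,c}^{\alpha\beta}\one_B(e)+h_{B,e}^{\alpha\beta}\one_B(c)\big],
\]
where $h_{B,c}^{\alpha\beta}=\E_\gamma[z_\alpha z_\beta(v_c\bar z_c+\bar v_cz_c)]$.

The number $h_{B,c}^{\alpha\beta}$ vanishes unless $a,b,c\in B$. In that case it is a signed sum of the two coefficients $w_{B,(c,\pm)}(g_{B,\alpha}+g_{B,\beta}\mp g_{B,c})$. By Lemma \ref{sidon}, these frequencies are not letters, and for fixed $c$ each of them determines $\{\alpha,\beta\}$. Hence $\sum_{\alpha,\beta,c}|h_{B,c}^{\alpha\beta}|^2\leq C\,\E_\gamma\norm{v_B^{\rm nl}}^2$.

The squares of the second term of $L(\ba)$, summed over $\alpha,\beta,c,e$, are therefore at most $Cn\,\E\norm{v^{\rm nl}}^2\leq C\norm{JV}^2$. By \eqref{bessel} the same bound holds for the first term. Each $S^{\alpha\beta}$ vanishes on the blocks containing neither $a$ nor $b$, and it satisfies (N2). Lemma \ref{hadamard} gives
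\[
\sum_{\alpha,\beta}\E_B|S_B^{\alpha\beta}|^2\leq Cn^{-1}\norm{JV}^2 .
\]
When $a\notin B$ and $b\in B$, we have $S_B^{\alpha\beta}=\E_\gamma[v_\alpha z_\beta]$. Up to sign, these are exactly the Fourier coefficients of the part of $v_B^{\rm lin}$ outside $B$. The part of $v^{\rm nl}$ outside $B$ is bounded by Proposition \ref{nonlinear}.
\end{proof}

\subsection{Spurious minimizers of the sixth potential}\label{s:six}

We can now prove the main result.

\begin{theorem}\label{thm:six}
There is a constant $q_0$ with the following property. Let $q\geq q_0$ be prime and let $d=4(q+1)$. Then there is $\delta_d>0$ such that, for every $N\geq d^4$:
\begin{enumerate}
\item $TP_6$ has a local minimizer $X\in(\R^d)^N$, all of whose vectors are nonzero, with $TP_6(X)=\delta_d$.
\item Every solution of \eqref{flow} that starts in a suitable neighborhood of $X$ satisfies $TP_6\geq\delta_d$ for all time.
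\end{enumerate}
For $N\geq\binom{d+5}{6}$ the global minimum is zero, so $X$ is not a global minimizer.
\end{theorem}

\begin{proof}
Take the frame $X$ of Section \ref{s:constr}, with the signs of Proposition \ref{nonlinear}. Its residual $P$ is nonzero and does not depend on $N$. Since $X$ is critical for $\cE$, it is optimally scaled, so $TP_6(X)$ is a positive number $\delta_d$ that does not depend on $N$.

\emph{The Hessian is nonnegative.} Let $V$ be normalized. We have $2\kappa n(2n-1)\leq14$ and $W\leq8$. By Proposition \ref{linear}, for large $q$ the negative term that \eqref{heavyhess} contributes to \eqref{hess} is at most $\frac12\norm{JV}^2$ in absolute value. Thus
\[
\cQ(V)\geq\tfrac12\norm{JV}^2+2\kappa(n-2)\Big(W\,\E\sum_{\substack{a<b\\a,b\in B}}(\delta_a-\delta_b)^2+\sum_{x_i\text{ light}}\norm{x_i}^4\norm{v_i^\perp}^2\Big)\geq0 .
\]

\emph{Its kernel is $\cK$.} Suppose $V$ is normalized and $\cQ(V)=0$. Then $JV=0$, so Propositions \ref{nonlinear} and \ref{linear} show that each $v_B$ is linear in $z_B$ and supported in $B$. Moreover $\delta_a=2\operatorname{Re}(\bar z_av_a)$ does not depend on $a\in B$, and the light vectors move within their planes.

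Each nonzero frequency of $\delta_a$ is a sum of two letters, one of which lies over $a$. By Lemma \ref{sidon} it cannot occur in $\delta_c$ for a plane $c$ that it does not involve. Hence $\delta_a$ is constant in $\gamma$. Comparing coefficients gives
\[
v_a=(\omega_B+i\varphi_{B,a})z_a\qquad(a\in B)
\]
with real constants $\omega_B$ and $\varphi_{B,a}$.

Pairing $JV=0$ with $y_ay_cy_e$ gives $\E_B\,\omega_B\one_B(a)\one_B(c)\one_B(e)=0$ for distinct $a,c,e$. All blocks have size $n$, so summing over $a$, and then over $c$, shows that $\E_B\,\omega_B\one_B\one_B^\top=0$. The first part of Lemma \ref{hadamard} gives $\omega=0$. The heavy part of $V$ is therefore tangent to (F2) and contributes nothing to $JV$. Then the light vectors of each plane contribute nothing to $JV$ either, so their displacement is tangent to (F4). Hence $V\in\cK$.

\emph{Local minimality.} Choose a smooth family $X(k)$ of critical points, for $k$ near $0$ in $\cK$, with constant value of $\cE$, with $X(0)=X$, and with derivative the identity at $0$. The map $(k,V)\mapsto X(k)+V$, with $V\in\cK^\perp$, is a local diffeomorphism onto a neighborhood of $X$. The Hessian of $\cE$ is positive definite on $\cK^\perp$ at $X$, and hence at all nearby points. Since each $X(k)$ is critical, Taylor's formula gives $\cE(X(k)+V)\geq\cE(X)$. So $X$ is a local minimizer of $\cE$, and thus of $TP_6$.

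Finally, a local minimizer of a real-analytic function is a Lyapunov stable equilibrium of its gradient flow \cite{AK}. Solutions of \eqref{flow} that start near $X$ therefore remain in a neighborhood on which $TP_6\geq\delta_d$.
\end{proof}

\subsection{Unit Norms, Higher Orders and Related Work}\label{s:related}

A gap that stays fixed as $N$ grows requires unequal norms. With unit vectors, a simple trace computation bounds the value of every local minimizer.

\begin{proposition}
Let $d\geq2$ and let $p$ be even. Every local minimizer of $TP_p$ on $(S^{d-1})^N$ satisfies $TP_p\leq p/(2N)$.
\end{proposition}

\begin{proof}
Expanding $\ip{x}{y}^p$ in zonal harmonics gives $TP_p=\sum_lT_l$, where $T_l\geq0$ and $l=2,4,\dots,p$. The spherical Laplacian of $\ip{\cdot}{x}^p$ at $x$ is $-p(d-1)$. So the trace of the Hessian of $TP_p$ is
\[
\frac{2p(d-1)}{N}-2\sum_ll(l+d-2)T_l .
\]
This is nonnegative at a local minimizer, and $l(l+d-2)\geq2d$.
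\end{proof}

Thus, in the dimensions of Theorem \ref{thm:six} and for large $N$, freeing the norms creates a local minimizer that is worse than every local minimizer of the unit-norm problem. We do not know whether local minimizers among unit vectors are exactly tight for all even $p$ and all large $N$. Nor do we know whether Theorem \ref{thm:six} extends to $p\geq8$ or to small dimensions. We do not claim that the bound $d^5$ in Theorem \ref{thm:four} is sharp.

Earlier positive results for higher orders place conditions on the configuration. For example, Sloan and Womersley \cite{SW} show that stationary points of a design potential with small mesh norm are designs. Continuum flows for positive definite kernels are studied in \cite{CCCF,LR}; Theorem \ref{thm:six} concerns finitely many atoms. Spurious local minimizers in overparameterized tensor decomposition were constructed in \cite{WWLMG} for specially chosen target tensors. Here the target is the isotropic form $\norm{\cdot}^6$, which leaves no freedom of that kind.

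Several ingredients of the construction have precedents. Producing local minimizers of wider models by subdividing one unit is due to Fukumizu and Amari \cite{FA}. Singer sets were used to build designs on tori in \cite{IMEG}, and block designs were combined with orthogonal arrays to build cubature formulas in \cite{Vic}. Counting points on curves, as in Proposition \ref{count}, is a standard approach to covering radii of algebraic codes.

\end{document}
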